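# The Approximation Threshold of Hierarchical-Revenue in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hierarchical-Revenue objective of Wang and Moseley, each pair of points earns up to one unit of revenue when the tree separates it. Their analysis of bisecting $k$-means compares the revenue with the number of pairs and never looks at the optimal tree. This paper asks whether an efficient algorithm can obtain a better ratio by competing with the optimal tree instead. It cannot, even on the line.

Let $\gamma_D$ be the fraction of the number of pairs that every large point set in $\mathbb R^D$ can earn. The paper gives a polynomial-time $(\gamma_D-\epsilon)$-approximation and shows that a $(\gamma_D+\epsilon)$-approximation is NP-hard, for every $D\ge1$. In unbounded dimension, hardness holds even when some tree gives every pair full revenue. The paper also shows that $\frac12\le\gamma_D\le\frac{179}{180}$, so there is no approximation scheme in any dimension unless P = NP.

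## 1 Introduction

A hierarchical clustering splits a data set in two, and then splits each part, until only single points remain. Following Dasgupta (2016), the resulting tree is often judged by a global objective function.

**The Revenue Objective:** Wang and Moseley (2020) proposed such an objective for Euclidean data. A pair earns one unit if, at the split that separates it, the two points are at least as far from each other as from the centroids of their new clusters. Otherwise it earns proportionally less.

They proved that splitting by optimal $2$-means earns at least $\frac1{35}\binom n2$ on $n$ points. Such a split is NP-hard to compute in high dimension (Aloise et al. 2009). We know of no other published guarantee for the objective, and of no hardness result.

**The Number of Pairs as a Benchmark:** Both the analysis and the experiments of Wang and Moseley use $\binom n2$ in place of the optimum. An analysis of this kind is limited by the inputs whose optimum is smallest. Let $\mathrm{opt}(V)$ be the optimal revenue of $V$ divided by $\binom{|V|}2$, and define the *guaranteed fraction*
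$$\gamma_D=\liminf_{n\to\infty}\ \inf_{V\subset\mathbb R^D,\ |V|=n}\mathrm{opt}(V),\qquad \gamma_\infty=\inf_D\gamma_D .$$
No comparison with $\binom n2$ can prove a ratio above $\gamma_D$. One would expect to do better by comparing with the true optimum, since an algorithm is not at fault when no good tree exists. In particular, if some tree gives nearly every pair full revenue, can an algorithm find a tree that earns more than the guaranteed fraction?

**Results:** This paper shows that the guaranteed fraction is exactly the approximation threshold.

- For every $\epsilon>0$, a deterministic polynomial-time algorithm is a $(\gamma_D-\epsilon)$-approximation in all dimensions $D$ at once (Theorem 4.1). Up to $\epsilon$, it matches every guarantee of the form $c\binom n2$ that holds for any method, efficient or not.
- For every fixed $D\ge1$, it is NP-hard to distinguish $\mathrm{opt}\ge1-\epsilon$ from $\mathrm{opt}\le\gamma_D+\epsilon$. When the dimension is part of the input, it is strongly NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\le\gamma_\infty+\epsilon$ (Theorem 5.1).
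- The thresholds satisfy $\frac12\le\gamma_\infty\le\dots\le\gamma_2\le\gamma_1\le\frac{179}{180}$ (Theorem 3.1).

The algorithm and the hardness match, although the numerical values of the $\gamma_D$ remain open. The reduction uses neither the PCP theorem nor the Unique Games Conjecture.

Hardness comes from the centroids. Suppose a group of points at location $p$ is split off, and the centroid of the remaining points is also $p$. Then every separated pair earns full revenue. A few distant outliers can move the centroid to $p$, but choosing the right outliers is NP-hard.

The algorithm optimizes a modified objective that gives no credit for such help from outliers. The main technical step shows that, up to a small error, the modified optimum of any input is at least the true optimum of another input in the same dimension.

**Other Related Work:** The similarity objective of Moseley and Wang (2017) is also called revenue, but is a different objective. Alon, Azar and Vainstein (2020) gave a $0.585$-approximation for it. It is APX-hard under the Small Set Expansion hypothesis (Ahmadian et al. 2019), and it has an approximation scheme on dense inputs (Vainstein et al. 2021). The objective of Cohen-Addad et al. (2019) has an approximation scheme in every metric space (Azar and Vainstein 2023), in contrast with the hardness shown here on the line.

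Our result is analogous to approximation resistance (Håstad 2001), with the guaranteed fraction replacing the value of a random solution. Chatziafratis, Mahdian and Ahmadian (2021) proved resistance for a constraint problem on trees under the Unique Games Conjecture. Matching an algorithm and a reduction at a constant defined by an extremal problem follows Raghavendra (2008) and Raghavendra and Steurer (2009).

Several tools are adapted from earlier work. Recursively peeling points far from a core is due to Azar and Vainstein (2023). Replacing small subtrees by simple ones appears in Vainstein et al. (2021). We also use ball growing (Leighton and Rao 1999) and a block approximation of a matrix in the spirit of Frieze and Kannan (1999).

## 2 Preliminaries

**Problem Input:** The input is a collection $V$ of $n\ge 2$ points in $\mathbb R^D$. Points may coincide, as they do in Wang and Moseley's analysis of random trees. Algorithms receive rational coordinates in binary. We write $d$ for Euclidean distance and $\rho(A)$ for the centroid of $A$.

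**Trees:** A tree $T$ is rooted and binary with leaf set $V$. A *cluster* is the set of leaves below a node, and $C\to(A,B)$ denotes the split of a cluster into its children. To *peel* a point is to split it off alone. The *restriction* of $T$ to $U\subseteq V$ is the tree whose clusters are the nonempty sets $C\cap U$. It retains every split with $C\subseteq U$.

**Revenue:** Let $f(x,y)=\min\{1,x/y\}$, with $f(x,0)=1$. If $C\to(A,B)$ separates $i\in A$ from $j\in B$, then
$$rev(i,j)=f\big(d(i,j),\ \max\{d(i,\rho(A)),\,d(j,\rho(B))\}\big).$$
The objective $rev_T(V)$ is the sum over all pairs. It is invariant under translation and scaling.

**Lemma 2.1.** *Let $x,y,x',y'\ge0$ satisfy $\max\{x,y\}\ge\sigma>0$ and $|x-x'|,|y-y'|\le\tau$. Then $|f(x,y)-f(x',y')|\le2\tau/\sigma$.*

*Proof.* Call the two values $f$ and $f'$, and let $\mu=\max\{x,y\}$ and $\mu'=\max\{x',y'\}$. Then $x=f\mu$ and $x'=f'\mu'$, so $(f-f')\mu=(x-x')+f'(\mu'-\mu)$. ∎

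**Lemma 2.2.** *For every $V$ and $\epsilon>0$, the points can be moved to distinct rational positions so that the following holds in every tree. No pair gains more than $\epsilon$, and no pair originally at positive distance loses more than $\epsilon$. For rational $V$ this takes polynomial time.*

*Proof.* Let $\sigma>0$ be a lower bound on all nonzero numbers of the form $d(i,j)$ or $d(i,\rho(A))$. For rational $V$, scale to integers and take $\sigma=1/n$. Move each point by at most $\epsilon\sigma/4$. Each argument of $f$ changes by at most $\epsilon\sigma/2$. If both arguments were zero, the revenue was already $1$. Otherwise Lemma 2.1 applies. ∎

## 3 The Guaranteed Fraction is Bounded Away from Zero and One

**Theorem 3.1.** *For every $D\ge 1$, $\ \frac12\le\gamma_{D+1}\le\gamma_D\le\frac{179}{180}$.*

Monotonicity holds because $\mathbb R^D$ embeds in $\mathbb R^{D+1}$. The two bounds follow from the next two lemmas.

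**Lemma 3.2.** *Repeatedly peeling a point farthest from the current centroid earns at least $\frac12\binom n2$.*

*Proof.* Put the centroid of the current cluster $C$ at the origin, and let $x\in C$ have the largest norm. If $x=0$, every pair in $C$ earns $1$. Otherwise the remaining points have centroid $c=-x/(|C|-1)$. Let $R=\|x\|+\|c\|$.

For a remaining point $j$, let $t_j=\langle x-j,\,x/\|x\|\rangle$. Then $d(j,c)\le R$, $\ t_j\le d(x,j)$ and $0\le t_j\le2R$. Hence $rev(x,j)\ge\min\{1,t_j/R\}\ge t_j/(2R)$. The average of the $t_j$ is exactly $R$. ∎

**Lemma 3.3.** *Place $5M,M,M,5M$ points at $-5,-1,1,5$ respectively. Every tree earns at most $\binom{12M}2-\frac25M^2$.*

The proof is in Appendix A. Since $\binom{12M}2\le72M^2$, it gives $\gamma_1\le\frac{179}{180}$.

## 4 A Polynomial-Time Algorithm Earns the Guaranteed Fraction

This section establishes the algorithmic half of the threshold.

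**Theorem 4.1.** *For every $\epsilon>0$ there are an integer $n_0$ and a deterministic polynomial-time algorithm with the following property. Given $n\ge n_0$ points in any $\mathbb R^D$, it returns a tree with revenue at least $(\gamma_D-\epsilon)\binom n2$. Neither $n_0$ nor the degree of the polynomial depends on $D$.*

Smaller inputs can be solved to within a factor $1-\epsilon$ by exhaustive search, so this is a $(\gamma_D-\epsilon)$-approximation.

Assume that $1/\epsilon\ge10$ is an integer and that $n\ge n_0$, where $n_0$ is large in terms of $\epsilon$. The notation $O(\cdot)$ hides absolute constants. By Lemma 2.2 and scaling, we may assume that $V$ consists of distinct integer points. Set
$$\theta=\epsilon^3/2,\qquad L=2\epsilon^{-1}\theta^{-1/\epsilon^2},\qquad\lambda=\epsilon^2/L .$$

### 4.1 Decomposing the Input by Scale

We define a nested family of *cells*, starting with $V$. A cell with at most $\epsilon n$ points is *small* and is not divided further. Any other cell is *large*. A large cell $S$ of size $s$ is processed as follows.

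1. Among balls centered at points of $S$, take a smallest one that contains at least $(1-\epsilon)s$ points of $S$. Let $x_S$ be its center and $r>0$ its radius. The *core* is the set of points of $S$ in this ball. The *body* $Z_S$ is the set of points of $S$ within $r/\epsilon$ of $x_S$. The *dust* is $S\setminus Z_S$.
2. One of the intervals $[\theta^{k+1}r,\theta^kr)$ with $0\le k<\epsilon^{-2}$ contains the distances of at most $\epsilon^2s^2$ pairs of $Z_S$. Choose one, and set $\sigma=\sigma_S=\theta^kr$.
3. While some $y\in Z_S$ is unassigned, consider the annuli $\{z:l\theta\sigma<d(y,z)\le(l+1)\theta\sigma\}$ with $1\le l\le\epsilon^{-2}$. Choose one containing at most $\epsilon^2s$ points of $Z_S$. The unassigned points of $Z_S$ within $l\theta\sigma$ of $y$ form a new cell, called a *subcell* of $S$.

These steps only compare rational squared distances, and they take polynomial time. The body has diameter at most $L\sigma_S$. Each subcell has diameter at most $\epsilon\sigma_S$.

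A pair is *easy for $S$* if one point is in the dust and the other is in the core. It is *active for $S$* if both points are in $Z_S$ and their distance is at least $\sigma_S$. In both cases $S$ is the smallest cell containing the pair, so it is unique. A pair that is neither easy nor active for any cell is *neglected*.

**Lemma 4.2.** *The large cells satisfy $\sum_S|S|^2\le n^2/\epsilon$, and there are at most $\epsilon^{-3}$ of them. At most $4\epsilon n^2$ pairs are neglected.*

The proof is in Appendix B.

### 4.2 A Score That Outliers Cannot Help

For $i\in A$, define the *damped distance*
$$\tilde\delta_A(i)=\frac{\big\|\sum_{a\in A}(i-a)\big\|}{\max\{|A|,\lambda n\}} .$$
It is at most $d(i,\rho(A))$, with equality when $|A|\ge\lambda n$.

**Definition.** Suppose $C\to(A,B)$ separates $i\in A$ from $j\in B$. The *score* of the pair is

- $1$, if the pair is easy for $S$ and $C\subseteq S$;
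- $f\big(d(i,j),\max\{\tilde\delta_A(i),\tilde\delta_B(j)\}\big)$, if the pair is active for $S$ and $C\subseteq Z_S$;
- $0$ otherwise.

Let $\Phi_T$ be the total score of $T$, and let $\Phi^*=\max_T\Phi_T$.

The score can be nearly maximized, and it can be turned into revenue. Both facts are proved in Appendix B.

**Lemma 4.3.** *A tree $T$ with $\Phi_T\ge\Phi^*-O(\epsilon n^2)$ can be found in polynomial time.*

**Lemma 4.4.** *Any tree $T$ can be converted in polynomial time to a tree $T'$ with $rev_{T'}(V)\ge\Phi_T-O(\epsilon n^2)$.*

### 4.3 The Score Bounds the Optimum of Another Input

It remains to show that $\Phi^*$ is large. We do this by pulling the scales of $V$ far apart and making the positions generic. Distant points can then no longer cancel in a centroid.

**Lemma 4.5.** *Fix $V$. For every sufficiently large $M$ there is an input $V_M$ in $\mathbb Z^D$, made of $n$ groups of $M$ coincident points, such that*
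$$\mathrm{opt}(V_M)\le\Phi^*\Big/\binom n2+O(\epsilon).$$
*Its coordinates, and the time to construct it, are bounded by a polynomial in $M$. Only an $O(\epsilon)$ fraction of its pairs coincide.*

*Proof.* Arrange the cells, bodies and nonempty dust sets in a rooted tree of *regions*. The children of a large cell are its body and its dust. The children of a body are the subcells. Different nodes count as different regions even if they are equal as sets.

Number the regions by $\iota(R)\in\{1,\dots,k\}$, and fix a point $u_R\in R$ in each. Put
$$H=2nM,\qquad t=H^{-k-2},\qquad w_R=u_R+H^{-\iota(R)}e_1,\qquad p(v)=\sum_{R\ni v}t^{\,\mathrm{depth}(R)}w_R .$$
The input $V_M$ has $M$ copies of each $v\in V$, all placed at $p(v)$. Multiplying by a fixed power of $H$ makes the coordinates polynomially bounded integers. We analyze the input before this scaling. Copies belong to the regions of their originals, and $O_V(\cdot)$ hides constants independent of $M$.

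If integers $c_R$ satisfy $|c_R|<H$ and are not all zero, then
$$\Big\|\sum_Rc_Rw_R\Big\|\ge H^{-k}.\tag{1}$$
To see this, take the region $R'$ of largest index with $c_{R'}\neq0$. The first coordinate of the sum, multiplied by $H^{\iota(R')}$, is an integer congruent to $c_{R'}$ modulo $H$. It is therefore nonzero.

Suppose $v,v'$ lie in children $R,R'$ of the same region, and these children have depth $g$. Then
$$p(v)-p(v')=t^g\big(w_R-w_{R'}+O_V(t)\big).\tag{2}$$
By (1) and (2), for large $M$ two points get the same location only if they share a small cell or a dust set. Such pairs are neglected. Copies of neglected pairs, together with pairs of copies of one point, number $O(\epsilon n^2M^2)$. This proves the last claim of the lemma, and we ignore these pairs from now on.

Fix a tree $T$ on $V_M$. Consider copies $i\in A$ and $j\in B$ of an easy or active pair for $S$, separated by $C\to(A,B)$. Let $Q$ be the region $S$ if the pair is easy, and the region $Z_S$ if it is active. Let $h$ be the depth of $Q$.

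**Step 1: if $C\not\subseteq Q$, the pair earns $O_V(1/H)$.** Say $A\not\subseteq Q$, and let $Y$ be the deepest region containing $A$. Since $i\in A\cap Q$, the region $Y$ is a proper ancestor of $Q$. So its children have depth $g\le h$. By (2),
$$\sum_{a\in A}\big(p(a)-p(i)\big)=t^g\Big(\sum_{R\text{ child of }Y}c_Rw_R+O_V(Ht)\Big),\qquad c_R=|A\cap R|-|A|\cdot\mathbf 1[i\in R].$$
The $c_R$ are not all zero, because $A$ meets two children of $Y$. Also $|c_R|\le|A|\le H/2$ and $Ht=H^{-k-1}$.

For large $M$, (1) now shows that $p(i)$ is at distance at least $t^hH^{-k-1}$ from the centroid of $A$. By (2), $\|p(i)-p(j)\|=O_V(t^{h+1})$. The ratio is $O_V(tH^{k+1})=O_V(1/H)$.

**Step 2: otherwise the pair earns little more than its score.** Define the score of a pair of copies as before, using the original positions in $V$, with $\lambda nM$ in place of $\lambda n$. Let $\Phi_T^M$ be the total. An easy pair with $C\subseteq Q$ has score $1$.

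Consider an active pair with $C\subseteq Z_S$. After a common translation and scaling by $t^{-h-1}$, each copy in $C$ lies within $O_V(1/H)$ of $u_R$, where $R$ is its subcell. For large $M$ it is therefore within $2\epsilon\sigma_S$ of its original position. By Lemma 2.1, returning all copies to their original positions changes the pair's revenue by at most $8\epsilon$. Damping can only increase it. Together with Step 1, this gives
$$rev_T(V_M)\le\Phi_T^M+O(\epsilon n^2M^2).\tag{3}$$

**Step 3: copies do not help the score.** Choose one copy of each point, independently and uniformly. Let $T^\circ$ be the restriction of $T$ to the chosen copies, viewed as a tree on $V$.

Take $i,j$ as above with $C\subseteq Q$, and condition on both being chosen. In $T^\circ$ they are separated by $C^\circ\to(A^\circ,B^\circ)$, where these sets are the chosen parts of $C,A,B$. Since $C^\circ\subseteq Q$, an easy pair keeps score $1$.

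For an active pair, write $\sigma=\sigma_S$. Using original positions, let
$$X=\sum_{a\in A^\circ}(i-a),\qquad X_0=\frac1M\sum_{a\in A}(i-a),\qquad \nu=|A^\circ|,\qquad \nu_0=\frac{|A|}M .$$
The variables $X$ and $\nu$ are sums of $n$ independent terms, of norm at most $L\sigma$ and $1$ respectively. Their unconditional means are $X_0$ and $\nu_0$, and the conditioning affects two terms. Bounding the variances gives
$$\mathbb E\|X-X_0\|\le L\sigma(\sqrt n+2),\qquad\mathbb E|\nu-\nu_0|\le\sqrt n+2 .$$
Since $\|X_0\|\le L\sigma\nu_0$,
$$\mathbb E\left|\frac{\|X\|}{\max\{\nu,\lambda n\}}-\frac{\|X_0\|}{\max\{\nu_0,\lambda n\}}\right|\le\frac{\mathbb E\|X-X_0\|+L\sigma\,\mathbb E|\nu-\nu_0|}{\lambda n}\le\epsilon\sigma$$
for $n\ge n_0$. The two fractions on the left are the damped distances of $i$ in $T^\circ$ and in $T$. The same bound holds for $j$. By Lemma 2.1, the pair loses at most $4\epsilon$ of its score in expectation.

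Each such pair of copies is chosen with probability $M^{-2}$. Hence
$$\Phi^*\ge\mathbb E\,\Phi_{T^\circ}\ge\Phi_T^M/M^2-O(\epsilon n^2).$$
Combining this with (3) and $\binom{nM}2\ge M^2\binom n2$ proves the lemma. ∎

*Proof of Theorem 4.1.* The inputs $V_M$ lie in $\mathbb R^D$ and their sizes tend to infinity. So $\gamma_D\le\liminf_M\mathrm{opt}(V_M)$, and Lemma 4.5 gives $\Phi^*\ge(\gamma_D-O(\epsilon))\binom n2$. Apply Lemmas 4.3 and 4.4, and rescale $\epsilon$. The inputs $V_M$ are used only in the analysis. ∎

## 5 Beating the Guaranteed Fraction is NP-hard

This section shows that Theorem 4.1 is the best possible.

**Theorem 5.1.** *Fix $\epsilon>0$.*

*(a) For each fixed $D\ge1$, it is NP-hard to distinguish inputs in $\mathbb R^D$ with $\mathrm{opt}\ge1-\epsilon$ from those with $\mathrm{opt}\le\gamma_D+\epsilon$.*

*(b) When the dimension is part of the input, it is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\le\gamma_\infty+\epsilon$. This holds for integer coordinates bounded by a polynomial in the number of points.*

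The reduction is from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). The problem gives $m\ge q$ triples from a universe of size $3q$, and asks whether $q$ of them partition the universe. We add a few outliers to an input with low optimum. The outliers will be useful only if a cover exists.

**Constructing the Bulk:** For part (b), first fix $D$ with $\gamma_D\le\gamma_\infty+\epsilon$. By the definition of $\gamma_D$ and Lemma 2.2, there is a set $V$ of $n\ge n_0$ distinct integer points in $\mathbb R^D$ with $\mathrm{opt}(V)\le\gamma_D+2\epsilon$. This set depends only on $D$ and $\epsilon$, so it is a constant in the reduction.

Lemma 4.4 gives $\Phi^*\le(\gamma_D+O(\epsilon))\binom n2$. By Lemma 4.5, for all large $M$,
$$\mathrm{opt}(V_M)\le\gamma_D+O(\epsilon).\tag{4}$$
We call $V_M$ the *bulk*. Let its groups be $W_1,\dots,W_n$, at locations $p_1,\dots,p_n$.

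**Constructing the Outliers:** Let $\chi_l\in\{0,1\}^{3q}$ be the indicator vector of triple $l$. A *block* consists of the following vectors in $\mathbb Z^{3q}\times\mathbb Z^m$:
$$g_0=(-\mathbf 1,0),\qquad g_l=(\chi_l,2e_l),\qquad\bar g_l=(0,-2e_l)\qquad(1\le l\le m).$$
Let $\mathcal G$ consist of $n-1$ blocks on disjoint sets of coordinates. It has $J=(n-1)(2m+1)$ vectors.

**Lemma 5.2.** *If an exact cover exists, each block has a subset of size $\kappa=2q+1$ that contains $g_0$ and sums to zero. Otherwise no nonempty subset of $\mathcal G$ sums to zero. In either case, all $g\in\mathcal G$ and $g'\in\mathcal G\cup\{0\}$ with $g'\ne g$ satisfy*
$$\|g\|\le J\qquad\text{and}\qquad\|g-g'\|\ge\|g'\|+\frac1{3J}.$$

*Proof.* A subset of $\mathcal G$ sums to zero exactly when its part in each block does. Within a block, a zero-sum subset contains $g_l$ if and only if it contains $\bar g_l$. If it is nonempty, it must contain $g_0$, and its triples must cover each element once. Conversely, an exact cover gives such a subset.

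The norm bound is immediate. The only positive inner products between distinct vectors are $\langle g_l,g_{l'}\rangle\le3$ with $l,l'\ge 1$, and $\|g_l\|^2=7$. So $\|g-g'\|^2\ge\|g'\|^2+1$ in all cases. Finally, $\sqrt{b^2+1}-b\ge\frac1{2b+1}\ge\frac1{3J}$ for $0\le b\le J$. ∎

Let $M$ be the larger of $24J^3$ and a sufficiently large constant. The final input has $N=nM+J$ points.

Next, define a linear map $\phi$ that places the vectors of $\mathcal G$ in space.

- For part (a), let $\phi(g)=\big(\sum_cg[c]\,(m+3)^c\big)e_1\in\mathbb Z^D$, where $g[c]$ is coordinate $c$ of $g$.
- For part (b), let $\phi(g)$ be $g$ itself, in new coordinates orthogonal to $\mathbb R^D$.

Every coordinate of a subset sum of $\mathcal G$ is smaller than $m+3$ in absolute value. So in both parts, $\phi$ maps nonzero subset sums to nonzero integer vectors.

Define integer vectors $z_{n-1},\dots,z_1$, in this order, by
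$$M\sum_{b=a}^np_b+\sum_{b=a}^{n-1}z_b=\big((n-a+1)M+(n-a)\kappa\big)\,p_a .\tag{5}$$
Let $P$ be the least positive integer that bounds $\sum_a\|z_a\|$ and every $\|p_a\|$, and let $\Lambda=PN^3$. For each $g\in\mathcal G$, add an *outlier* at $\Lambda\phi(g)$. Then shift the outlier for $g_0$ in block $a$ by $z_a$.

The construction takes polynomial time. In part (b), all coordinates are polynomially bounded.

**Lemma 5.3.** *If there is no exact cover, then $\mathrm{opt}\le\gamma_D+O(\epsilon)$.*

*Proof.* By Lemma 5.2, any set containing an outlier has a sum of norm at least $\Lambda-NP$. Its centroid therefore has norm at least $P(N^2-1)$. Bulk points have norm at most $P$. So two bulk points separated in a cluster that contains an outlier earn at most $2/(N^2-2)$.

Every other bulk pair earns the same revenue as in the restriction of the tree to the bulk. At most $JN=O(\epsilon N^2)$ pairs involve an outlier. The claim follows from (4). ∎

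**Lemma 5.4.** *If there is an exact cover, some tree gives revenue $1$ to every pair of bulk points. In part (b), it gives revenue $1$ to every pair.*

*Proof.* Let $G_a$ be the set of $\kappa$ outliers in block $a$ given by Lemma 5.2. First peel all outliers outside $G_1\cup\dots\cup G_{n-1}$. Then, for $a=1,\dots,n-1$, split off $W_a$ and peel the points of $G_a$. Split each group $W_a$ arbitrarily. Pairs inside a group earn $1$, since both centroids are at $p_a$.

Just before $W_a$ is split off, the current cluster is
$$W_a\cup\dots\cup W_n\cup G_a\cup\dots\cup G_{n-1}.$$
By (5), its centroid is $p_a$. Removing $W_a$ leaves the centroid at $p_a$. So for $i\in W_a$ and any remaining $j$, the two centroid distances are $0$ and $d(j,p_a)=d(i,j)$. The pair earns $1$.

For part (b), it remains to check the splits that peel an outlier. Divide all coordinates by $\Lambda$. Each point is now within $N^{-3}$ of its *ideal position*, which is its vector $g$ for an outlier and $0$ for a bulk point. The points remaining after a peel include $W_n$. Their centroid $c$ therefore satisfies
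$$\|c\|\le J^2/M+N^{-3}\le\tfrac1{24J}+N^{-3}.$$
Let $i$ be the peeled outlier, and let $j$ be a remaining point with ideal position $g'$. By Lemma 5.2,
$$d(i,j)\ \ge\ \|g'\|+\tfrac1{3J}-2N^{-3}\ \ge\ \|g'\|+\tfrac1{24J}+2N^{-3}\ \ge\ d(j,c).$$
So this pair also earns $1$. ∎

Lemmas 5.3 and 5.4 prove Theorem 5.1 after rescaling $\epsilon$. Only an $O(\epsilon)$ fraction of the pairs coincide, so by Lemma 2.2 part (a) also holds for distinct points.

**Corollary 5.5.** *Unless P = NP, no polynomial-time algorithm for Hierarchical-Revenue has a constant ratio above $\frac{179}{180}$, even on the line. In unbounded dimension, minimizing the lost revenue $\binom n2-rev_T(V)$ is NP-hard to approximate within any factor.*

## 6 Conclusion

This paper shows that, in the worst case, an efficient algorithm loses nothing by treating the number of pairs as the optimum. In every dimension, the best polynomial-time ratio equals the fraction of the pairs that every large input can earn. The reduction also shows that a vanishing fraction of outliers can move the normalized optimum across almost its whole range, from about $\gamma_D$ to about $1$.

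Several questions remain. What are the values of $\gamma_1$ and $\gamma_\infty$? The exponent in Theorem 4.1 grows very quickly as $\epsilon$ shrinks; can it be made independent of $\epsilon$? Is there an approximation scheme when the dimension is fixed and the coordinates are polynomially bounded integers?

## References

Ahmadian, S.; Chatziafratis, V.; Epasto, A.; Lee, E.; Mahdian, M.; Makarychev, K.; and Yaroslavtsev, G. 2019. Bisect and conquer: Hierarchical clustering via max-uncut bisection. arXiv:1912.06983.

Aloise, D.; Deshpande, A.; Hansen, P.; and Popat, P. 2009. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75.

Alon, N.; Azar, Y.; and Vainstein, D. 2020. Hierarchical clustering: a 0.585 revenue approximation. arXiv:2006.01933.

Azar, Y., and Vainstein, D. 2023. Multi layer peeling for linear arrangement and hierarchical clustering. arXiv:2305.01367.

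Chatziafratis, V.; Mahdian, M.; and Ahmadian, S. 2021. Maximizing agreements for ranking, clustering and hierarchical clustering via MAX-CUT. arXiv:2102.11548.

Cohen-Addad, V.; Kanade, V.; Mallmann-Trenn, F.; and Mathieu, C. 2019. Hierarchical clustering: Objective functions and algorithms. *J. ACM* 66(4).

Dasgupta, S. 2016. A cost function for similarity-based hierarchical clustering. In *STOC*.

Frieze, A., and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* 48(4).

Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46(6).

Moseley, B., and Wang, J. 2017. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *NIPS*.

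Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Raghavendra, P., and Steurer, D. 2009. How to round any CSP. In *FOCS*.

Vainstein, D.; Chatziafratis, V.; Citovsky, G.; Rajagopalan, A.; Mahdian, M.; and Azar, Y. 2021. Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639.

Wang, Y., and Moseley, B. 2020. An objective for hierarchical clustering in Euclidean space and its connection to bisecting k-means. In *AAAI*. arXiv:2008.13235.

# Appendix

## A Proving That Full Revenue is Not Guaranteed

**Proof of Lemma 3.3.** The *loss* of a pair is one minus its revenue. Measure set sizes in units of $M$ and total loss in units of $M^2$. Suppose some tree loses less than $2/5$. We bound the loss on three disjoint families of pairs.

*Pairs at the same extreme location.* Two points at $-5$ earn nothing unless both centroids equal $-5$. That requires the cluster being split to lie entirely at $-5$. The maximal clusters lying entirely at $-5$ partition the points there. Let $P$ be a largest one, of size $5-u$.

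The number of pairs in different parts is at least $5u/2$, so $u<4/25$. It is also at least $u(5-u)\ge4.8u$. Define $Q$ at $+5$ in the same way, with size $5-v$, and let $s=u+v$. This family loses at least $4.8s$, and so $s<1/12$.

Let $C\to(A,B)$ be the split with $P\subseteq A$ and $Q\subseteq B$. Let $a$ be the amount at $-1$ outside $A$, and let $b$ be the amount at $+1$ outside $B$. By symmetry, assume $a\le b$.

*Pairs at distance 4.* Let $i\in P$, and let $j\notin A$ be at $-1$. There are two cases.

If $j\in B$, set $c=59/17$. The set $B$ has at least $5-v$ at $+5$, at most $u$ at $-5$, and at most $1$ at each of $\pm1$. Therefore
$$\sum_{x\in B}(x-c)\ge(5-v)(5-c)-u(5+c)-2c\ge25-7c-s(5+c)\ge0 .$$
So $d(j,\rho(B))\ge c+1=76/17$.

If $j\notin C$, the pair is separated earlier, and the side containing $i$ includes $P\cup Q$. That side has sum at least $-1-5v$ and size more than $9$. Its centroid is at least $-1/6$, and hence more than $76/17$ away from $i$.

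In both cases the pair loses at least $1-\frac{4\cdot17}{76}=\frac2{19}$. These pairs lose at least $\frac2{19}(5-u)a\ge a/2$ in total. Symmetrically, the pairs between $Q$ and the points at $+1$ outside $B$ lose at least $b/2$.

*Pairs at distance 2.* The pairs with one point at $-1$ in $A$ and the other at $+1$ in $B$ number $(1-a)(1-b)$. We have $\sum_{x\in B}(x-1)\ge20-2a-6s$ and $|B|\le6+a+s$. So each such pair loses at least
$$1-\frac{2(6+a+s)}{20-2a-6s}=\frac{4-2a-4s}{10-a-3s}\ge\frac25-\frac a5-\frac{2s}5 .$$
Together they lose at least $\frac25(1-a-b)-\frac a5-\frac{2s}5$.

Adding the three families gives a loss of at least $\frac25+\frac{b-a}{10}+4.4s\ge\frac25$, a contradiction. ∎

## B Proving That the Score Can Be Optimized and Earned

**Proof of Lemma 4.2.** A subcell of $S$ has diameter at most $\epsilon\sigma_S<r$. By the minimality of $r$, it has fewer than $(1-\epsilon)|S|$ points. The cells of generation $h$ are thus disjoint and have size at most $(1-\epsilon)^hn$. Summing over $h$ gives $\sum_S|S|^2\le n^2/\epsilon$. Each large cell contributes more than $\epsilon^2n^2$ to this sum, so there are at most $\epsilon^{-3}$ of them.

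Small cells contain at most $\epsilon n^2/2$ pairs in total. A neglected pair whose smallest cell is a large cell $S$ is of one of three kinds.

- Both points lie outside the core.
- Both lie in $Z_S$, at a distance in $[\theta\sigma_S,\sigma_S)$.
- They lie in different subcells, at distance less than $\theta\sigma_S$.

There are at most $\epsilon^2|S|^2$ pairs of each kind. For the first two kinds this follows from steps 1 and 2 of the decomposition. For the third, when the earlier point is assigned, the later one lies in the chosen annulus. That annulus has at most $\epsilon^2|S|$ points. The total is at most $\epsilon n^2/2+3\epsilon n^2$. ∎

The next lemma makes the degree of the running time independent of the dimension.

**Lemma B.1.** *Let $Z$ be a finite Euclidean point set of diameter at most $1$, and let $\eta>0$. From its squared distances one can compute in polynomial time a partition of $Z$ into at most $K(\eta)$ classes and a symmetric function $\psi\ge0$. The value $\psi(i,j)$ depends only on the classes of $i$ and $j$, and*
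$$\sum_{i,j\in Z}|d(i,j)^2-\psi(i,j)|\le\eta|Z|^2 .$$
*The bound $K(\eta)$ depends only on $\eta$.*

*Proof.* Consider the pseudometric $e(i,i')=\mathbb E_{a\in Z}|d(i,a)^2-d(i',a)^2|$. Greedily choose a maximal set of centers with pairwise $e$-distance more than $\eta/4$. Assign each point to a center within $\eta/4$. Let $\psi(i,j)$ be the average squared distance between the classes of $i$ and $j$.

Pick $i,j\in Z$ independently and uniformly, and pick $i',j'$ uniformly from their respective classes. Then $j$ is uniform and independent of $(i,i')$, and $i'$ is uniform and independent of $(j,j')$. Hence
$$\mathbb E|d(i,j)^2-\psi(i,j)|\le\mathbb E|d(i,j)^2-d(i',j')^2|\le\mathbb E\,e(i,i')+\mathbb E\,e(j,j')\le\eta .$$

To count the centers, put the origin at a point of $Z$. The matrix $\mathbb E_a[aa^{\mathsf T}]$ has trace at most $1$. Let $\Pi$ project onto its top $k=\lceil(16/\eta)^2\rceil$ eigenvectors, or onto the whole space if the dimension is smaller. The remaining eigenvalues are at most $1/k$. So $\mathbb E_a\langle v,a\rangle^2\le\|\Pi v\|^2+1/k$ whenever $\|v\|\le1$. Expanding the squared distances gives
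$$e(i,i')\le\big|\|i\|^2-\|i'\|^2\big|+2\|\Pi(i-i')\|+\eta/8 .$$
The vectors $(\|i\|^2,2\Pi i)$ of the centers therefore lie in a ball of radius $3$ in dimension at most $k+1$, and are more than $\eta/16$ apart. A volume comparison bounds their number in terms of $\eta$. ∎

**Proof of Lemma 4.3.** We construct an estimate of the score that depends on a bounded number of counts.

Fix a large cell $S$, and scale so that $\sigma_S=1$. Let $\zeta=\lambda\epsilon^4$. Apply Lemma B.1 to $Z_S/L$ with $\eta=\zeta^2/L^2$, and scale back. This gives
$$\sum_{i,j\in Z_S}|d(i,j)^2-\psi(i,j)|\le\zeta^2n^2 .$$
For $i\in A\subseteq Z_S$, define
$$q_A(i)=\frac{|A|\sum_{a\in A}\psi(i,a)-\frac12\sum_{a,b\in A}\psi(a,b)}{\max\{|A|,\lambda n\}^2}.$$
With $d^2$ in place of $\psi$, this expression equals $\tilde\delta_A(i)^2$.

Suppose $C\to(A,B)$ separates $i\in A$ from $j\in B$. If $C\subseteq Z_S$ and $\psi(i,j)\ge1/4$, estimate the score of the pair as an active pair for $S$ by
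$$f\Big(\sqrt{\psi(i,j)},\ \sqrt{\max\{0,q_A(i),q_B(j)\}}\Big).$$
Otherwise estimate it by $0$. Let $\hat\Phi_T$ be the sum of these estimates over all pairs and large cells, plus the exact score of the easy pairs.

*The estimate is accurate.* Call a pair of $Z_S$ *good* if all of the following hold:

- its distance is outside $[\theta,1)$;
- $|d(i,j)^2-\psi(i,j)|\le\zeta$;
- $\sum_{a\in Z_S}|d(x,a)^2-\psi(x,a)|\le\zeta n$ for both $x=i$ and $x=j$.

By the choice of $\sigma_S$ and Markov's inequality, at most $\epsilon^2|S|^2+2\zeta n^2$ pairs of $Z_S$ are not good.

A good pair has $\psi(i,j)\ge1/4$ exactly when it is active for $S$. It also satisfies
$$|q_A(i)-\tilde\delta_A(i)^2|\le\frac\zeta\lambda+\frac{\zeta^2}{2\lambda^2}\le\epsilon^2,$$
and the same holds for $j$. So both arguments of $f$ are correct to within $\epsilon$. By Lemma 2.1, the error on a good active pair is at most $2\epsilon$. There is no error on any other good pair. Lemma 4.2 now gives, for every tree $T$,
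$$|\hat\Phi_T-\Phi_T|\le2\epsilon\binom n2+\sum_S\big(\epsilon^2|S|^2+2\zeta n^2\big)=O(\epsilon n^2).$$

*The estimate can be maximized.* The *type* of a point records, for each large cell $S$, whether the point is outside $S$, in the dust, in the core, or elsewhere in the body. For a point of the body it also records the class. The number $K$ of types is bounded in terms of $\epsilon$.

Describe a set by its vector of type counts. The contribution of a split to $\hat\Phi_T$ is a function $g(\mathbf a,\mathbf b)$ of the count vectors of its two sides. The best estimate $F(\mathbf c)$ for a cluster with count vector $\mathbf c$ is $0$ for a single point, and otherwise
$$F(\mathbf c)=\max_{\mathbf a+\mathbf b=\mathbf c,\ \ \mathbf a,\mathbf b\neq0}\big(g(\mathbf a,\mathbf b)+F(\mathbf a)+F(\mathbf b)\big).$$
There are at most $(n+1)^K$ count vectors, and it suffices to evaluate $g$ to accuracy $\epsilon$. The resulting tree of count vectors is realized by assigning the points to leaves of their own type. ∎

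**Proof of Lemma 4.4.** The conversion has two phases.

*Phase 1: peel the dust.* Process the large cells with parents before children. For a cell $S$, consider each maximal cluster $C\subseteq S$ of the current tree. Rebuild its subtree by peeling the dust points in $C$ in decreasing order of distance from $x_S$. Then continue with the restriction of the old subtree to $C\cap Z_S$.

No score decreases. Pairs not inside such a $C$ keep their splits. Easy pairs for $S$ inside $C$ keep score $1$. Any other pair inside $C$ with positive score was separated in a cluster contained in $Z_S$, and that split survives the restriction.

After $S$ is processed, each easy pair for $S$ with positive score is separated by peeling its dust point. No later cell contains both points of an easy pair for $S$, so the splits of these pairs do not change again.

Consider such a pair, with dust point $i$ and core point $j$. Let $R=d(i,x_S)>r/\epsilon$. When $i$ is peeled, all remaining points are within $R$ of $x_S$, and so is their centroid. Hence
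$$rev(i,j)\ge\frac{R-r}{R+r}\ge1-2\epsilon .$$

*Phase 2: remove the damping.* Consider every split $C\to(A,B)$ with $|C|\ge\epsilon n$ and $|A|<\lambda n$. Replace it by peeling the points of $A$ one at a time. Note that $|B|\ge\lambda n$.

At most $\epsilon n^2/2$ pairs were separated in clusters of size less than $\epsilon n$, and we ignore them. They include the pairs inside the sets $A$ above. Among the other pairs with positive score, easy pairs keep their splits. An active pair whose split has both sides of size at least $\lambda n$ earns exactly its score.

The remaining case is an active pair for some $S$, with $i\in A$ and $j\in B$ at a replaced split and $C\subseteq Z_S$. Now $i$ is peeled from a set $B'$ with $B\subseteq B'\subseteq C$. Then
$$d(\rho(B'),\rho(B))\le\frac{|A|}{|C|}\,L\sigma_S\le\epsilon\sigma_S .$$
The score of the pair was at most $f\big(d(i,j),d(j,\rho(B))\big)$, and its new revenue is $f\big(d(i,j),d(j,\rho(B'))\big)$. By Lemma 2.1, these two values differ by at most $2\epsilon$.

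Summing over all pairs gives $rev_{T'}(V)\ge\Phi_T-2\epsilon n^2$. ∎
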